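# Scheduling precedence-constrained jobs on a single machine: a 2-approximation in $O(m+n\log n)$ expected time and the gap of the half-integral relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak and Hochbaum showed that a minimum cut in a network with $O(n^2)$ nodes and $O(n^3)$ arcs solves a half-integral relaxation of $1|\mathrm{prec}|\sum w_jC_j$ and yields a schedule within twice its value. We improve this result in two directions. First, for $n$ jobs and $m$ precedence arcs, a schedule within $2-2/(n+1)$ times the same value can be found in $O(m+n\log n)$ expected time, without solving the relaxation. The guarantee holds on every run. The running time is optimal for any constant ratio when the data are accessed by unit-cost arithmetic and comparisons, and the best previous strongly polynomial bound was $O(n^2)$. Second, a suitable minimum cut can be rounded to a schedule whose expected cost is at most $2-4/(\sqrt n+4)$ times the value of the relaxation. The second-order term has the right magnitude: the integrality gap of this relaxation, and that of Potts' relaxation, is $2-\Theta(1/\sqrt n)$.

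*Keywords:* Scheduling; Precedence constraints; Approximation algorithms; Integrality gap; Dynamic trees

## 1. Introduction

A set $N$ of $n$ jobs is to be sequenced on one machine. Job $j$ has processing time $p_j\ge0$ and weight $w_j>0$. The precedence constraints are given as a list of the $m$ arcs of an acyclic digraph, which need not be transitive. We write $i\prec j$ if a nonempty directed path leads from $i$ to $j$; in that case $i$ must be sequenced before $j$. The cost of a schedule with completion times $C_j$ is $\sum_j w_jC_j$, and the problem of minimizing it is denoted $1|\mathrm{prec}|\sum w_jC_j$. Arithmetic operations, comparisons and the drawing of a random number are counted at unit cost.

Hall et al. [13] obtained a 2-approximation from a linear program in completion time variables, and Schulz [22] gave the refined ratio $2-2/(n+1)$. Chudak and Hochbaum [9] simplified the linear ordering relaxation LO of Potts [21] to a relaxation SLO. They showed that one minimum cut gives a half-integral optimum of SLO, and hence a 2-approximation. Later work has concerned both the running time and the strength of the relaxations.

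As for the running time, the algorithms of Chekuri and Motwani [6], Margot et al. [18] and Pisaruk [20] compute flows in the precedence graph itself, and that of [18] takes $O(n^3)$ time. For polynomially bounded integer data, a maximum flow can now be found in $(m+n)^{1+o(1)}$ time [7]. For integer data, Li [16] obtained the ratio $2+\varepsilon$ in time $(m+n)\log p_{\max}$, up to factors polylogarithmic in the input size and polynomial in $1/\varepsilon$. The fastest strongly polynomial 2-approximation that we know of is the round-robin algorithm of Jäger and Warode [14], which takes $O(n^2)$ time.

As for the relaxations, Correa and Schulz [10] and Ambühl and Mastrolilli [1] showed that SLO and LO have the same value and that the problem is a special case of vertex cover. The integrality gap tends to 2 [6,23]. It is at most $2-2/f$ for orders of fractional dimension $f\ge 2$ [2], which for general orders again gives only $2-\Omega(1/n)$.

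Our main result, Theorem 3.4, is an algorithm that always returns a schedule of cost at most $(2-2/(n+1))\,\mathsf{OPT_{SLO}}$ and runs in $O(m+n\log n)$ expected time. This is the time needed to read the arcs and sort the jobs, and it is optimal in the arithmetic model (Theorem 3.5). A deterministic version takes $O(n\log n+m\log n/\log\log n)$ time. The scheduling rule is that of [14]. What is new is a way of running it with few reassignments of weight, together with a data structure that makes each reassignment cheaper than a dynamic tree operation.

We also determine how much can be gained by computing the cut. Theorem 2.4 improves the factor in the result of Chudak and Hochbaum to $2-4/(\sqrt n+4)$, and shows that the gap of both relaxations is $2-\Theta(1/\sqrt n)$.

We do not improve the best ratio attainable in unrestricted polynomial time. Karakostas' vertex cover algorithm [15] gives $2-\Omega(1/\sqrt{\log n})$ by means of a semidefinite relaxation, and no constant below 2 is possible under a variant of the Unique Games Conjecture [4].

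## 2. The linear ordering relaxations for $1|\mathrm{prec}|\sum w_jC_j$

### 2.1. The relaxations of Potts and of Chudak and Hochbaum

For $i\ne j$, the variable $\delta_{ij}$ indicates that $i$ comes before $j$. Both relaxations minimize

$$\mathrm{cost}(\delta)=\sum_j p_jw_j+\sum_{i\ne j}\delta_{ij}p_iw_j$$

subject to

$$\delta_{ij}+\delta_{ji}=1,\qquad \delta_{ij}\ge0,\qquad \delta_{ij}=1\ \text{ if } i\prec j. \tag{1}$$

The program LO also requires

$$\delta_{ij}\le\delta_{ik}+\delta_{kj}\quad\text{for distinct } i,j,k, \tag{2}$$

while SLO keeps only the special case

$$\delta_{ki}\le\delta_{kj}\quad\text{if } i\prec j,\ k\ne i,j. \tag{3}$$

Thus $\mathsf{OPT_{SLO}}\le\mathsf{OPT_{LO}}\le\mathsf{OPT}$, where $\mathsf{OPT}$ is the cost of an optimal schedule.

Let $R$ be a strict partial order containing $\prec$. Define $\delta^R_{ij}$ to be $1$ if $iRj$, $0$ if $jRi$, and $\frac12$ otherwise. Then $\delta^R$ is feasible for LO. Indeed, (2) says that $\delta_{ij}+\delta_{jk}+\delta_{ki}\le2$. A half-integral violation would have two terms equal to 1, and then transitivity makes the third term 0.

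The network $\mathcal N$ of [9] has a source $s$, a sink $t$, and a node $(i,j)$ for each ordered pair of unrelated jobs. The arcs $s\to(i,j)$ and $(i,j)\to t$ have capacities $p_jw_i/2$ and $p_iw_j/2$. For $i\prec j$ there are arcs $(k,i)\to(k,j)$ and $(j,k)\to(i,k)$ of infinite capacity, whenever both ends exist.

Call a relation $R$ on $N$ *closed* if it is irreflexive, contains $\prec$, and has the property that $i'\preceq i$, $iRj$ and $j\preceq j'$ imply $i'Rj'$. Adding $\prec$ to the pairs on the source side gives a bijection from finite cuts to closed relations. (A closed relation cannot contain $(j,i)$ with $i\prec j$, since it would then contain $(i,i)$.) Put

$$g_{ij}=w_ip_j-p_iw_j,\qquad g(R)=\sum_{(i,j)\in R}g_{ij}.$$

The capacity of the cut is a constant minus $g(R)/2$. Minimum cuts therefore correspond to the closed relations that maximize $g$.

### 2.2. The smallest minimum cut

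The nodes reachable from $s$ in the residual network of a maximum flow form the source side of a minimum cut. This set is contained in the source side of every minimum cut. From now on $R$ denotes the corresponding closed relation.

The next lemma is a form of the theorem of Ambühl and Mastrolilli [1], and the averaging over a pivot job follows their idea; see also Paes Leme and Shmoys [19]. We include a proof because we need this particular form.

**Lemma 2.1.** *The relation $R$ is a strict partial order, and $\delta^R$ is optimal for both* SLO *and* LO.

**Proof.** Delete from $R$ all pairs whose reverse is also in $R$. The result is closed, and it has the same value because $g_{ij}=-g_{ji}$. By minimality, $R$ is asymmetric.

Let $T$ be the set of triples $(a,b,c)$ such that $aRb$ and $bRc$ but not $aRc$. For a job $k$, let $D_k=\{i:iRk\}$ and $U_k=\{j:kRj\}$. These sets are disjoint, $D_k$ contains the predecessors of its members, and $U_k$ contains the successors of its members. Hence the three relations

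$$R\cup(D_k\times U_k),\qquad R\setminus\big((N\setminus D_k)\times D_k\big),\qquad R\setminus\big(U_k\times(N\setminus U_k)\big)$$

are closed. Comparing each of them with $R$ gives

$$\sum_{(a,k,c)\in T}g_{ac}\le0,\qquad \sum_{(a,b,k)\in T}g_{ab}\ge0,\qquad \sum_{(k,b,c)\in T}g_{bc}\ge0 .$$

By minimality, the second inequality is strict whenever its sum is nonempty. Multiply the inequalities by $w_k>0$ and sum over $k$. If $T\neq\emptyset$, we obtain

$$\sum_{(a,b,c)\in T}\big(w_cg_{ab}+w_ag_{bc}-w_bg_{ac}\big)>0.$$

But every summand is zero by the definition of $g$. So $T=\emptyset$ and $R$ is transitive.

Now let $\delta$ be feasible for SLO. By (1), $\mathrm{cost}(\delta)$ is a constant minus $\frac12\sum g_{ij}\delta_{ij}$. By (1) and (3), the relation $R_\theta=\{(i,j):\delta_{ij}>\theta\}$ is closed for $0\le\theta<1$. Therefore

$$\sum g_{ij}\delta_{ij}=\int_0^1g(R_\theta)\,d\theta\le g(R)=\sum g_{ij}\delta^R_{ij}.$$

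Since $\delta^R$ is feasible for LO, it is optimal for both programs. □

### 2.3. The integrality gap

We round $\delta^R$ by a weighted version of the random ordering used in [2] for orders of bounded degree. Draw the jobs one at a time without replacement, with probabilities proportional to their weights, and let $X_j$ be the step at which $j$ is drawn. Put

$$Y_i=\min\{X_k:k\in U_i\cup\{i\}\}.$$

Schedule the jobs by nondecreasing $Y_i$, breaking ties by a linear extension of $R$. This takes $O(n^2)$ time. Since $iRj$ implies $Y_i\le Y_j$, the schedule extends $R$ and is feasible.

**Lemma 2.2.** *The expected cost of this schedule is at most $\big(2-\frac4{\sqrt n+4}\big)\,\mathrm{cost}(\delta^R)$.*

**Proof.** Fix a job $i$. Let $I$ be the set of the other jobs that are unrelated to $i$ in $R$, and put $F=w_i+w(U_i)$ and $x=w(I)/F$. The coefficient of $p_i$ in $\mathrm{cost}(\delta^R)$ is $F(1+x/2)$. In the cost of the schedule, the coefficient of $p_i$ is the total weight of $i$ and the jobs after it.

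A job $j\in I$ is drawn before all of $U_i\cup\{i\}$ with probability $w_j/(w_j+F)$. In that event $Y_j<Y_i$, so $j$ is scheduled before $i$. The expected coefficient of $p_i$ is thus at most

$$F+\sum_{j\in I}\frac{w_jF}{w_j+F}\le F\Big(1+\frac{nx}{x+n}\Big)=F\Big[2\Big(1+\frac x2\Big)-\Big(1+\frac{x^2}{x+n}\Big)\Big].$$

Here we padded the sum with zeros to $n$ terms and used the concavity of $z\mapsto zF/(z+F)$.

Let $\mu=1/(\sqrt n+2)$. Since $x^2/(x+n)\ge2\mu x-\mu^2(x+n)$, we have

$$1+\frac{x^2}{x+n}\ge\mu^2\big[4\sqrt n+4+(2\sqrt n+3)x\big]\ge\frac{4(\sqrt n+1)}{(\sqrt n+2)^2}\Big(1+\frac x2\Big)\ge\frac4{\sqrt n+4}\Big(1+\frac x2\Big).$$

Multiplying by $p_i$ and summing over $i$ proves the lemma. □

For the converse we use bipartite instances, as in [6,23].

**Lemma 2.3.** *For every $n\ge2$ there is an instance with $n$ jobs for which $\mathsf{OPT}/\mathsf{OPT_{LO}}\ge2-37/\sqrt h$, where $h=\lfloor n/2\rfloor$.*

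**Proof.** We first allow zero weights. Take a set $A$ of $h$ jobs with $(p,w)=(1,0)$ and a set $Z$ of $h$ jobs with $(p,w)=(0,1)$. If $n$ is odd, add an isolated job with $(p,w)=(0,0)$. Include each arc from $A$ to $Z$ independently with probability $q=h^{-1/2}$. For $k=1,\dots,h$ put

$$s_k=\Big\lceil h\,e^{1-qk/3}+\frac3q\ln\frac{eh}k\Big\rceil .$$

Then both $k\ln(eh/k)$ and $s_k\ln(eh/s_k)$ are at most $qks_k/3$. So the probability that some $k$ jobs of $Z$ and some $s_k$ jobs of $A$ have no arc between them is at most

$$\Big(\frac{eh}k\Big)^k\Big(\frac{eh}{s_k}\Big)^{s_k}e^{-qks_k}\le e^{-qks_k/3}\le\Big(\frac{eh}k\Big)^{-k}\le\frac1{eh}.$$

By Markov's inequality, $m>2h^{3/2}$ has probability at most $1/2$. As $1/e+1/2<1$, there is an instance in which none of these $h+1$ events occurs.

In any schedule for this instance, the $k$th job of $Z$ is preceded by at least $h-s_k$ jobs of $A$. Using $\sum_ke^{-qk/3}\le3/q$ and $\sum_k\ln(eh/k)\le2h$, we get

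$$\mathsf{OPT}\ge h^2-\sum_ks_k\ge h^2-h-(3e+6)h^{3/2}\ge h^2-16h^{3/2}.$$

On the other hand, $\mathrm{cost}(\delta^\prec)=(h^2+m)/2\le(h^2+2h^{3/2})/2$. The ratio of the two quantities is at least $2-36/\sqrt h$. Replacing the zero weights by a sufficiently small positive number gives the claim. □

Lemmas 2.1–2.3 together give our sharpening of the theorem of Chudak and Hochbaum.

**Theorem 2.4.** *One minimum cut computation in $\mathcal N$ gives a half-integral solution that is optimal for* SLO *and* LO. *In $O(n^2)$ further time it can be rounded to a random feasible schedule of expected cost at most*

$$\Big(2-\frac4{\sqrt n+4}\Big)\mathsf{OPT_{SLO}}.$$

*Over instances with $n$ jobs, the integrality gap of each relaxation is $2-\Theta(1/\sqrt n)$.*

## 3. A 2-approximation algorithm with optimal running time

### 3.1. The round-robin rule of Jäger and Warode

Give each job $j$ an ordered list of the tails of the arcs entering $j$. The *parent* of an unscheduled job is the first unscheduled job on its list, if there is one. This defines a forest on the unscheduled jobs, whose roots are exactly the jobs that may be scheduled next.

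A virtual clock starts at 0. Each root $r$ has a *credit*, initially zero, which grows at a rate equal to the total weight of its tree. When the credit reaches $p_r$, job $r$ is appended to the schedule and leaves the forest. Each of its children then takes a new parent or becomes a root. Simultaneous events are handled one at a time.

Jäger and Warode [14] proved that passing weights to available predecessors in this way gives a 2-approximation. We compare the schedule with SLO instead of the optimum. We also allow the credits to overshoot, which will be useful for integer data.

**Lemma 3.1.** *Suppose that each job $i$ leaves the forest with a credit $p'_i$ satisfying $p_i\le p'_i\le(1+\eta)p_i$. Then, for any ordering of the lists, the schedule costs at most $(1+\eta)\big(2-\frac2{n+1}\big)\mathsf{OPT_{SLO}}$.*

**Proof.** Let $\tau_j$ be the clock value at which $j$ leaves, and put

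$$Q=\sum_{j,k}w_jw_k\min(\tau_j,\tau_k).$$

The completion time of $j$ is at most the total credit produced up to clock value $\tau_j$, which is $\sum_kw_k\min(\tau_j,\tau_k)$. So the schedule costs at most $Q$.

Let $x_{ik}$ be $w_k$ times the length of time that $k$ spends in the tree rooted at $i$. Then $\sum_kx_{ik}=p'_i$ and $\sum_ix_{ik}=w_k\tau_k$. Moreover, $x_{ik}>0$ only if $i\preceq k$.

Let $\delta$ be optimal for SLO, and set $\delta_{jj}=1$. By (1) and (3), $i\preceq k$ implies $\delta_{ij}\ge\delta_{kj}$ for every $j$. Hence

$$(1+\eta)\,\mathrm{cost}(\delta)\ge\sum_{i,j,k}w_j\delta_{ij}x_{ik}\ge\sum_{j,k}w_j\delta_{kj}w_k\tau_k\ge\frac12\Big(Q+\sum_jw_j^2\tau_j\Big),$$

where the last step uses $\delta_{kj}+\delta_{jk}=1$ for $j\neq k$. Finally,

$$Q\le\Big(\sum_jw_j\sqrt{\tau_j}\Big)^2\le n\sum_jw_j^2\tau_j,$$

so that $(1+\eta)\,\mathrm{cost}(\delta)\ge\frac{n+1}{2n}Q$. □

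### 3.2. The number of links

Call each assignment of a parent a *link*, and let $\Lambda$ be the number of links, including the initial ones. Each arc is used at most once, so $\Lambda\le m$.

To do better, put $d=\max\{2,\lceil m/n\rceil\}$. Cut each list into blocks of $d$ consecutive entries, the last block possibly shorter. There are at most $m/d+n\le2n$ blocks. Shuffle each block uniformly and independently.

The order in which the jobs leave depends on the shuffles, because a job speeds up the root to which it is attached. We therefore bound the number of links for all orders at once. Random adjacency lists were used for a similar purpose by Cheriyan and Hagerup [8], and a union bound over all $n!$ orders by Anderson and Woll [3]. Such a union bound would cost a term $n\log n$, which is too large here. The blocks allow us to count acyclic orientations of a sparse graph instead, by a classical degree bound (see [17]).

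**Lemma 3.2.** *We have $\mathbb E\Lambda\le4n\log_2(d+1)$. With probability at least $1-3^{-n}$, we have $\Lambda\le5n\log_2(d+1)$.*

**Proof.** Given a total order $\sigma$ of the jobs, call an entry of a block a *record* if it is later in $\sigma$ than all preceding entries of that block. Let $\mathrm{rec}(\sigma)$ be the total number of records. An entry becomes a parent only after all preceding entries have been scheduled. Thus $\Lambda\le\max_\sigma\mathrm{rec}(\sigma)$.

For fixed $\sigma$, the $a$th entry of a block is a record with probability $1/a$, and these events are independent. Since $\prod_{a=1}^{d}(1+1/a)=d+1$,

$$\mathbb E\,2^{\mathrm{rec}(\sigma)}\le(d+1)^{2n}.$$

Let $H$ be the graph on $N$ in which two jobs are adjacent if they occur in a common block. It does not depend on the shuffles, and its degrees sum to at most $m(d-1)\le nd(d-1)$. The value $\mathrm{rec}(\sigma)$ depends on $\sigma$ only through the acyclic orientation that $\sigma$ induces on $H$.

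An acyclic orientation is determined by its in-degrees. Indeed, if two orientations have the same in-degrees, then the edges on which they differ form a union of directed cycles. By the arithmetic–geometric mean inequality, the number of acyclic orientations of $H$ is therefore at most

$$\prod_j(1+\deg_Hj)\le(1+d(d-1))^n\le d^{2n}.$$

Summing over one order $\sigma$ for each orientation gives $\mathbb E\,2^\Lambda\le(d+1)^{4n}$. The two claims follow from the inequalities of Jensen and Markov. □

### 3.3. Maintaining the forest

We need two operations on a rooted forest with weighted nodes.

- $\mathrm{link}(c,v)$ makes the root $c$ a child of a node $v$ of another tree. It returns the root and the weight of the resulting tree.
- $\mathrm{remove}(r)$ deletes the root $r$. It returns the children of $r$ and the weights of their trees.

The dynamic trees of Sleator and Tarjan [24] take $O(\log n)$ time per operation. We save a factor $\log\log n$ on links, because the subtree of a surviving node never shrinks. The construction uses a decomposition by subtree sizes as in [24], a large base as in Blum [5], and the interleaved search of Even and Shiloach [11].

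We also use the following consequence of Tarjan's analysis [25]: $f$ disjoint-set operations on $u$ elements take $O(f+u\log\log u)$ time.

**Lemma 3.3.** *Starting from $n$ isolated nodes, any sequence of $\Lambda$ links and at most $n$ removals can be executed on-line, deterministically, in $O(n\log n+\Lambda\log n/\log\log n)$ time.*

**Proof.** Let $B=\lceil\sqrt{\log_2n}\,\rceil+1$ and $L=\lfloor\log_Bn\rfloor+1$. Then

$$B=O(L),\qquad L=O(\log n/\log\log n),\qquad L\log B=O(\log n).$$

The *level* of a node whose subtree has $z$ nodes is $\lfloor\log_Bz\rfloor$. Levels never decrease. We say that a node is *promoted* when its level rises, which happens fewer than $L$ times per node.

*Representation.* The forest is partitioned into connected sets called *clusters*. Between operations, these are the maximal connected sets of nodes of equal level. A *leaf* of a cluster is a node with no child in that cluster.

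In a cluster of level $i$, the leaves have disjoint subtrees with at least $B^i$ nodes each, while the subtree of the top node has fewer than $B^{i+1}$ nodes. So a cluster has fewer than $B$ leaves, and the same holds for any connected part of it. During an operation, every cluster will be a connected part of a cluster that exists just before or just after the operation.

Each cluster $K$ is partitioned into downward paths called *segments*, each ending at a leaf of $K$. Their number $q(K)$ is thus always less than $B$.

The *mass* of a set of nodes is the pair consisting of its cardinality and its weight. The *local mass* of a node is its own mass plus the masses of the subtrees of its children in other clusters. We store the following.

- For a node: its parent, children, level and local mass.
- For a segment: its two ends, its cluster, the sum of its local masses, and a doubly linked list of the segments of the same cluster that hang from it.
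- For a cluster: its top node and the sum of its local masses. This sum is the mass of the subtree of the top node.

The lists allow the segments of $K$ to be traversed depth-first in $\Theta(q(K))$ steps. The segment containing a node is found by a disjoint-set structure, in which a node receives a fresh element whenever it leaves its segment. For now we count a disjoint-set operation as one step.

*Two subroutines.* Let $x$ be the top node of a cluster $K$.

The subroutine $\mathrm{split}(x)$ turns $\{x\}$ and each component of $K-x$ into a cluster. It scans the children of $x$ to find the top segments of the components. It takes $x$ and its local mass out of its segment, and deletes from that segment's list the segments hanging from $x$. It then traverses the components in rotation, one step each, until at most one is unfinished. The finished components receive new cluster records, to which their segments are relabeled and their segment sums added. The remaining component keeps the record of $K$, and its sum is obtained by subtraction. The new local mass of $x$ is the former sum of $K$. If the components have $q_1\ge\dots\ge q_t$ segments, all this takes $O(1+q_2+\dots+q_t)$ steps besides the scan.

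The subroutine $\mathrm{join}(x)$ merges $K$ into the cluster of the parent $y$ of $x$. It relabels the segments of $K$, and subtracts the sum of $K$ from the local mass of $y$ and from the sum of the segment of $y$. If $y$ is the bottom of its segment, the segments of $y$ and $x$ are united, their sums added and their lists concatenated. Otherwise the segment of $x$ is inserted in the list of the segment of $y$. This takes $O(q(K))$ steps.

After either subroutine, every segment still ends at a leaf of its cluster.

*The operations.* To perform $\mathrm{remove}(r)$, call $\mathrm{split}(r)$ and discard $r$. Every child of $r$ is now the top of a cluster, whose sum gives the required weight. No level changes.

The operation $\mathrm{link}(c,v)$ has three passes.

(a) Make $c$ a child of $v$. Add the mass of the tree of $c$ to the local mass of $v$ and to the sums of its segment and cluster. Repeat this addition at the parent of the top of that cluster, and so on up to the root. The stored levels strictly increase from one visited cluster to the next, so at most $L$ clusters are visited. All masses are now correct, and the root and its weight are known.

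(b) Only nodes on the path from $v$ to the root can be promoted. Within each visited cluster, the promoted nodes form an upper portion of this path. Treat the visited clusters from the root downward. For each, let $u$ be the node at which pass (a) entered it. While the top $x$ of the cluster containing $u$ has an outdated level, call $\mathrm{split}(x)$ and update the level of $x$.

(c) Let $x$ run through the promoted nodes from the root downward, and finally let $x=c$. Call $\mathrm{join}(x)$ whenever $x$ has a parent of the same level.

After pass (b), all levels are correct and are constant on each cluster. Consider at that point an edge between two clusters whose lower end is neither $c$ nor promoted. Either its ends had different levels before the operation, or its upper end has just been promoted. In both cases their levels now differ. Hence pass (c) restores the maximality of the clusters. Because of the order used in (c), a promoted node is a one-node cluster when it is joined to its parent.

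*Total cost.* Each node is the argument of at most $L$ splits. Every edge is therefore scanned at most $L$ times, for a total of $O(\Lambda L)$ steps. Pass (a) and the unsuccessful tests of pass (b) also take $O(\Lambda L)$ steps. Updating the levels one unit at a time takes $O(nL)$ steps, and the joins take $O(nL+\Lambda B)$.

To bound the traversals made by splits, consider the potential

$$\Phi=\sum_Kq(K)\log_2q(K),$$

which starts at zero and is nonnegative. In a split we have $q_a\le q(K)/2$ for $a\ge2$, so $\Phi$ falls by at least $q_2+\dots+q_t$. Joining a one-node cluster raises $\Phi$ by $O(\log B)$. Joining clusters with $q$ and $q'$ segments raises it by at most $q+q'<2B$, and we need this bound only once per link, for $x=c$. The traversals therefore take $O(nL\log B+\Lambda B)$ steps.

Finally, there are $O((n+\Lambda)L)$ disjoint-set operations on $O(nL)$ elements. They take $O(\Lambda L+nL\log\log n)$ time. The sum of all these bounds is $O(n\log n+\Lambda L)$. □

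### 3.4. The running time

We now combine Lemmas 3.1–3.3 to obtain the main result.

**Theorem 3.4.** *There is a randomized algorithm for $1|\mathrm{prec}|\sum w_jC_j$ that always returns a feasible schedule of cost at most*

$$\Big(2-\frac2{n+1}\Big)\mathsf{OPT_{SLO}}.$$

*With unit-cost arithmetic it runs in $O(m+n\log n)$ time, both in expectation and with probability at least $1-3^{-n}$. Without randomization, the same guarantee is obtained in $O(n\log n+m\log n/\log\log n)$ time.*

**Proof.** Shuffle the lists as in Section 3.2, and simulate the rule of Section 3.1 using Lemma 3.3. Keep the jobs that may be scheduled next in a Fibonacci heap [12], in which insertions and key decreases take constant amortized time and deletions take $O(\log n)$. For each such job, store its rate, the clock value at which the rate last changed, and its credit at that moment. Its key is the clock value at which the credit would reach its processing time at the present rate. A tree only gains nodes while its root remains, so keys never increase.

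Initially, insert the jobs with empty lists and link the others to their parents. In each iteration, delete a job $r$ of minimum key, advance the clock to that key, schedule $r$, and call $\mathrm{remove}(r)$. Move the list pointer of each child of $r$ forward to the first unscheduled entry. First insert into the heap the children that have no such entry, and then link the others to their new parents. These links are legal, because a new parent of $c$ precedes $c$, whereas all other jobs in the tree of $c$ succeed it.

After every link, including the initial ones, update the rate and key of the returned root if it is in the heap. If it is not, it is about to be linked itself, and its weight will be passed on then.

The shuffles and pointer movements take $O(m+n)$ time, and the heap takes $O(n\log n+\Lambda)$. The total is

$$O\Big(m+n\log n+\Lambda\frac{\log n}{\log\log n}\Big).$$

The deterministic bound follows from $\Lambda\le m$. With the shuffles, Lemma 3.2 gives $\Lambda=O(n\log d)$, in expectation and with the stated probability. If $d\le\log^2n$, the last term is then $O(n\log n)$. If $d>\log^2n$, it is $O(n\sqrt d\log d)=O(nd)=O(m+n)$.

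The guarantee is Lemma 3.1 with $\eta=0$. □

Long numbers can be avoided when the data are integers bounded by $U$. Let $M=n\,w(N)$, and let a root leave at the first multiple of $1/M$ at which its credit is at least its processing time. The credit overshoots by at most $1/n$, and not at all for a job of length zero. Lemma 3.1 with $\eta=1/n$ then gives the ratio 2. After scaling by $M$, all quantities are integers of $O(\log(nU))$ bits, and the bound on the number of operations is unchanged.

Standard arguments show that the time bound cannot be improved in the arithmetic model. There the numbers $p_j,w_j$ are unrestricted, and they affect the course and the output of an algorithm only through comparisons of values computed from them.

**Theorem 3.5.** *Fix $\rho\ge1$. In the arithmetic model, every randomized algorithm that always returns a feasible schedule of cost at most $\rho\,\mathsf{OPT}$ needs $\Omega(m+n\log n)$ expected time on some instance with $n$ jobs and at most $m\le\binom n2$ arcs.*

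**Proof.** Take an instance with $\Omega(m)$ arcs and two isolated jobs. If some arc is left unread, it can be replaced by an arc between these two jobs that the output violates. So all arcs must be read.

Next, fix $K>2\rho n$. For each permutation $\pi$ of $\{1,\dots,n\}$, take the instance with no arcs and with $p_j=K^{\pi(j)}$ and $w_j=K^{-\pi(j)}$. Scheduling by increasing $\pi$ costs at most $2n$. Any other schedule contains an inverted pair and costs at least $K$. The output therefore determines $\pi$. For each fixed outcome of the random choices, the algorithm is a comparison tree that distinguishes $n!$ inputs. It thus makes at least $\log_3n!$ comparisons on average over $\pi$. □

Two questions remain open: whether the time $O(m+n\log n)$ can be attained deterministically, and whether the guarantee of Theorem 2.4 can be attained within that time.
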